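# The Exact Exponent of the Norm Needed for $\mathcal H$-Consistency of Convex Surrogates with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal H$-consistency bounds control a target estimation error by a surrogate estimation error plus a minimizability gap. For one-hidden-layer ReLU networks with outer norm $\Lambda$, we determine how large $\Lambda$ must be before any such bound, with or without a gap, can be informative.

Let the inputs lie in the unit $\ell_p$-ball of any dimension. Let the labels come from a network of norm one with margin $\mu$, flipped at a fixed positive rate. For every fixed convex, non-increasing, calibrated surrogate, the critical norm is $\exp(\Theta(\mu^{-\theta}))$. Here $\theta=2/3$ for $1<p\le2$, $\theta=p/(p+1)$ for $2\le p<\infty$, and $\theta=1$ for $p\in\{1,\infty\}$. Below this norm, one distribution makes every surrogate minimizer nearly as bad as random guessing. Above it, the minimizability gap is small for all such distributions.

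We extend the result to the adversarial loss. Under Massart noise, we show that hinge-type losses have the same threshold, while for all other convex surrogates the threshold is infinite. The proofs also determine, up to a constant in the exponent, the norm needed to approximate a Lipschitz function of a network with one hidden layer.

## 1. Introduction

A network trained with a surrogate loss is judged by its classification error. Awasthi, Mao, Mohri and Zhong (2022) related the two through *$\mathcal H$-consistency estimation error bounds*. For the hinge loss and one-hidden-layer ReLU networks with outer norm $\Lambda$ and bias at most $B$, their bound is

$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1},\mathcal H}\le\frac{\mathcal R_\Phi(h)-\mathcal R^*_{\Phi,\mathcal H}+\mathcal M_{\Phi,\mathcal H}}{\min\{\Lambda B,1\}}-\mathcal M_{\ell_{0-1},\mathcal H}.$$

The minimizability gap $\mathcal M_{\Phi,\mathcal H}$ remains even after perfect optimization. Their tightness theorems use distributions supported on one point, where every gap vanishes, so they do not show how much of this term is needed. At what norm does the gap become small? Could a better bound give a guarantee at a much smaller norm?

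We answer both questions when the Bayes classifier is a network of norm one with margin $\mu$. We first prove two general theorems on what a network of a given norm can represent (Section 4). We deduce that the gap becomes small at the same norm at which surrogate minimization starts to work, up to a constant in the exponent (Section 5). No replacement for the gap can therefore improve the exponent. The same holds for the adversarial loss (Section 6).

**Table 1.** Norm needed for a small fixed excess error, in the worst case over distributions and dimensions.

| Surrogate | Uniform label noise | Massart noise |
|---|---|---|
| $\rho$-margin, sigmoid | $O(1/\mu)$ | $O(1/\mu)$ |
| Hinge | $\exp(\Theta(\mu^{-\theta}))$ | $\exp(\Theta(\mu^{-\theta}))$ |
| Logistic, exponential, quadratic | $\exp(\Theta(\mu^{-\theta}))$ | $\infty$ |

These results bear on the choice of a surrogate. The hinge loss and the $\rho$-margin loss with $\rho=1$ have bounds of identical form, yet the norms they need differ exponentially.

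Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 2. Preliminaries

Fix conjugate exponents $p,q\in[1,\infty]$. Let $\mathcal X$ be the unit $\ell_p$-ball of $\mathbb R^d$ and let $\mathcal Y=\{-1,+1\}$. Put

$$s=\begin{cases}\max\{p,2\},&1<p<\infty,\\ \infty,&p\in\{1,\infty\},\end{cases}\qquad\theta=\frac1{1+1/s}.$$

We use the networks of Awasthi et al. (2022), with inner weights and bias bounded by one and with arbitrary width:

$$\mathcal H(\Lambda)=\Big\{x\mapsto\sum_{j=1}^nu_j(w_j\cdot x+b)_+:\ n\in\mathbb N,\ \|u\|_1\le\Lambda,\ \|w_j\|_q\le1,\ |b|\le1\Big\}.$$

In the larger set $\mathcal H^+(\Lambda)$, each unit has its own bias $b_j\in[-1,1]$. Both sets contain the constants in $[-\Lambda,\Lambda]$.

Let $\eta(x)=\mathbb P(y=1\mid x)$. For a loss $\ell$, write $\mathcal C_\ell(h,x)$ for the conditional risk, $\mathcal R_\ell(h)$ for the risk, and $\mathcal R^*_{\ell,\mathcal H}$ for its infimum over $\mathcal H$. The estimation error and the minimizability gap are

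$$\mathcal E_{\ell,\mathcal H}(h)=\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H},\qquad\mathcal M_{\ell,\mathcal H}=\mathcal R^*_{\ell,\mathcal H}-\mathbb E\inf_{h\in\mathcal H}\mathcal C_\ell(h,x).$$

For $\gamma\in(0,1)$, the adversarial loss and the supremum-based surrogate are

$$\ell_\gamma=\sup_{\|x'-x\|_p\le\gamma}\mathbb 1_{yh(x')\le0},\qquad\widetilde\Phi=\sup_{\|x'-x\|_p\le\gamma}\Phi(yh(x')).$$

For $\gamma=0$, these symbols denote the zero-one loss $\ell_{0-1}$, with $\operatorname{sign}(0)=1$, and the margin loss $\Phi(yh(x))$.

**Convex surrogates.** A *convex surrogate* is a convex non-increasing $\Phi:\mathbb R\to\mathbb R_+$ that is differentiable at $0$ with $\Phi'(0)<0$. For $\eta\in(1/2,1)$, let $\mathcal C_\eta(t)=\eta\Phi(t)+(1-\eta)\Phi(-t)$. Then

$$\mathcal C_\eta'(0)<0,\qquad\mathcal C_\eta(t)\ge(1-\eta)\Phi(-|t|)\ge(1-\eta)|\Phi'(0)|\,|t|.\tag{1}$$

Hence the minimizers of $\mathcal C_\eta$ form a compact interval $I_\eta\subset(0,\infty)$. The one-sided derivatives of $\mathcal C_\eta$ are non-increasing in $\eta$, so the endpoints of $I_\eta$ are non-decreasing in $\eta$.

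Throughout, $\beta\in(0,1/2)$ is fixed, and

$$t_\beta=\min I_{1/2+\beta},\qquad c_\beta=\Phi(0)-\mathcal C_{1/2+\beta}(t_\beta)>0.$$

## 3. Residual error definitions

Let $y^*(x)=\operatorname{sign}(\eta(x)-1/2)$.

**Definition 1 (Noisy network distributions).** The family $\mathcal P_{\rm Mas}(\mu,\gamma)$ consists of the distributions, in all dimensions, for which some $g\in\mathcal H(1)$ satisfies the following for almost every $x$:

$$|\eta(x)-\tfrac12|\ge\beta,\qquad y^*(x)g(x')\ge\mu\quad\text{whenever }\|x'-x\|_p\le\gamma.$$

The subfamily $\mathcal P_{\rm unif}(\mu,\gamma)$ requires $|\eta(x)-\frac12|=\beta$.

For these distributions, $\Lambda g$ minimizes the conditional target risk, so the target gap is zero. For a convex surrogate, $\mathcal H=\mathcal H(\Lambda)$ and $\Lambda\ge t_\beta$, the pointwise method of Awasthi et al. gives

$$\mathcal E_{\ell_\gamma,\mathcal H}(h)\le\big(\mathcal E_{\widetilde\Phi,\mathcal H}(h)+\mathcal M_{\widetilde\Phi,\mathcal H}\big)/c_\beta.\tag{2}$$

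Indeed, the conditional target regret is at most one, and it vanishes unless $y^*(x)h(x')\le0$ for some admissible $x'$. In that case $\mathcal C_{\widetilde\Phi}(h,x)\ge\Phi(0)$, whereas the constant $y^*(x)t_\beta$ has conditional risk at most $\Phi(0)-c_\beta$. Integrating over $x$ gives (2).

**Definition 2 (Residual error and critical norms).** The *residual error* of a distribution $\mathcal D$ at norm $\Lambda$ is

$$\operatorname{Res}(\Lambda,\mathcal D)=\lim_{\delta\downarrow0}\ \sup\big\{\mathcal E_{\ell_\gamma,\mathcal H(\Lambda)}(h):h\in\mathcal H(\Lambda),\ \mathcal E_{\widetilde\Phi,\mathcal H(\Lambda)}(h)\le\delta\big\}.$$

Let $\Lambda_{\rm res}(\mathcal P,\epsilon)$ be the infimum of the $\Lambda_0\ge t_\beta$ such that $\operatorname{Res}(\Lambda,\mathcal D)\le\epsilon$ for all $\Lambda\ge\Lambda_0$ and all $\mathcal D\in\mathcal P$. Define $\Lambda_{\rm gap}(\mathcal P,\epsilon)$ in the same way, with $\mathcal M_{\widetilde\Phi,\mathcal H(\Lambda)}/c_\beta$ in place of the residual error.

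Every valid bound $\mathcal E_{\ell_\gamma,\mathcal H}\le f(\mathcal E_{\widetilde\Phi,\mathcal H})$ with $f$ non-decreasing has $f(0+)\ge\operatorname{Res}(\Lambda,\mathcal D)$, even if $f$ depends on $\Lambda$ and $\mathcal D$. Thus $\Lambda_{\rm res}$ limits all possible bounds, while $\Lambda_{\rm gap}$ describes what (2) achieves. In particular, $\Lambda_{\rm res}\le\Lambda_{\rm gap}$.

## 4. General theorems

The two theorems of this section involve no loss function. The first bounds the cost of absorbing an outer nonlinearity into the hidden layer.

**Theorem 1 (Composition).** *There is a constant $C$, depending only on $p$, with the following property. For all $d$, all $g\in\mathcal H^+(1)$, all $1$-Lipschitz $\varphi$ with $\varphi(0)=0$ and all $\delta\in(0,1)$, some $h\in\mathcal H(\exp(C\delta^{-\theta}))$ satisfies*

$$\sup_{\|x\|_p\le2}|h(x)-\varphi(g(x))|\le\delta.$$

The proof is in Appendix B. Replacing $\varphi$ by a polynomial requires degree of order $1/\delta$, which leads to exponent one. We instead use random features to locate $x$ in a cell on which $g$ varies by $O(r)$, at cost $\exp(O(r^{-s}))$. Within a cell, degree $O(r/\delta)$ suffices. The exponent $\theta$ balances the two costs.

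The second theorem gives two measures that a unit-norm network separates, but between which no network of moderate norm can change much relative to its size.

**Theorem 2 (Slow variation).** *Let $L\ge3$ be odd, let $N\ge1$ be an integer, and put $m=16L^2N$ and $r=m^{-1/s}$. There are a dimension $d$, a network $g\in\mathcal H(1)$ of width $4m+1$, and finitely supported probability measures $\nu_+,\nu_-,\lambda$ on $\mathcal X$ such that:*

*(a) On the ball of radius $r/3$ around any point of the three supports, $g$ is constant and $|g|\ge r/(24m)$. It is positive on the support of $\nu_+$ and negative on that of $\nu_-$.*

*(b) For an absolute constant $C$, every $h\in\mathcal H^+(\Lambda)$ satisfies*

$$|\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h|\le\frac4L\,\mathbb E_\lambda|h|+C\Lambda\sqrt m\,e^{-N}.\tag{3}$$

*For $p\ge2$, one can take $d=m$.*

The proof is in Appendix C. It follows that Theorem 1 is optimal up to the constant $C$. Take $L=13$ and $\mu=r/(24m)$, and let $\varphi$ clip to $[-\mu,\mu]$. If $h$ is within $\mu/2$ of $\varphi\circ g$, then the left side of (3) is at least $\mu$ and $\mathbb E_\lambda|h|\le3\mu/2$. Hence $\Lambda\ge\mu e^N/(2C\sqrt m)$, where $N=\Theta(\mu^{-\theta})$.

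## 5. Guarantees for the zero-one loss

In this section $\gamma=0$ and $\Phi$ is a convex surrogate, unless stated otherwise. Constants may depend on $p,\Phi,\beta,\epsilon$, but not on $\mu$, $\Lambda$ or $d$. The loss stays fixed as $\mu\to0$; rescaling its argument would amount to rescaling $\Lambda$.

### 5.1 Negative results

**Theorem 3 (Failure below the critical norm).** *Let $\epsilon\in(0,1/2)$. There is $c>0$ such that, for every sufficiently small $\mu$, some finitely supported $\mathcal D\in\mathcal P_{\rm unif}(\mu,0)$ has the following property. For every $\mathcal H\subseteq\mathcal H^+(\exp(c\mu^{-\theta}))$ containing the constants in $[0,t_\beta]$, and every $h\in\mathcal H$,*

$$\mathcal E_{\widetilde\Phi,\mathcal H}(h)\le c\quad\Longrightarrow\quad\mathcal R_{\ell_{0-1}}(h)\ge\tfrac12-\epsilon.$$

The best error in $\mathcal H(\Lambda)$ is the noise rate $1/2-\beta$, which may be any small positive constant. The same distribution works for all widths and all norms in the stated range, so tuning them does not help.

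### 5.2 Tightness

**Theorem 4 (Critical norm).** *Let $\epsilon\in(0,\beta)$ and $\mathcal P=\mathcal P_{\rm unif}(\mu,0)$. There are $c,C>0$ such that, for every sufficiently small $\mu$,*

$$\exp(c\mu^{-\theta})\le\Lambda_{\rm res}(\mathcal P,\epsilon)\le\Lambda_{\rm gap}(\mathcal P,\epsilon)\le\exp(C\mu^{-\theta}).\tag{4}$$

Theorems 3 and 4 are proved in Appendix D.

For comparison, consider the non-convex losses $\Phi(t)=1-\tanh(kt)$ and $\Phi(t)=\min\{1,(1-t/\rho)_+\}$. Every hypothesis has conditional risk at least $\Phi(-\infty)\min\{\eta(x),1-\eta(x)\}$, and $\Lambda g$ exceeds this value by at most $\Phi(\Lambda\mu)$. Their gaps are therefore at most $\Phi(\Lambda\mu)$ on all of $\mathcal P_{\rm Mas}(\mu,\gamma)$. With the bounds of Awasthi et al., this gives the first row of Table 1.

### 5.3 Guarantees under Massart's noise condition

Call $\Phi$ *hinge-type* if the intervals $I_\eta$, $\eta\in[1/2+\beta,1)$, have a common point. The hinge loss has $I_\eta=\{1\}$. The logistic, exponential and quadratic losses have unique minimizers that increase strictly with $\eta$, so they are not hinge-type.

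**Theorem 5 (Dichotomy).**

*(a) If $\Phi$ is hinge-type, then Theorem 4 also holds for $\mathcal P=\mathcal P_{\rm Mas}(\mu,0)$.*

*(b) Otherwise, there is $\epsilon_0>0$ such that $\Lambda_{\rm res}(\mathcal P_{\rm Mas}(\mu,0),\epsilon)=\infty$ for all $\mu\le1$ and $\epsilon<\epsilon_0$.*

Part (a) is proved in Appendix D and part (b) in Appendix E. The distribution in (b) depends on $\Lambda$. It has four points on a line and a constant Bayes classifier.

## 6. Guarantees for the adversarial loss

Awasthi et al. showed that supremum-based convex losses admit no non-trivial distribution-independent bound. They also showed that Massart's condition restores a linear bound, with a gap, for the supremum-based hinge loss. The next theorem identifies the norm at which that bound becomes useful.

**Theorem 6 (Adversarial critical norm).** *Theorems 3, 4 and 5(a) hold for $\ell_\gamma$, $\widetilde\Phi$ and the families $\mathcal P_{\rm unif}(\mu,\gamma)$, $\mathcal P_{\rm Mas}(\mu,\gamma)$ whenever $0\le\gamma\le\mu^{1-\theta}/3$. The constants do not depend on $\gamma$, and the upper bound in (4) holds for every $\gamma\in[0,1)$.*

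For $\ell_\infty$ perturbations, the lower bound thus covers every fixed radius $\gamma\le1/3$. In the adversarial version of Theorem 3, even the *unperturbed* error of the surrogate minimizers is at least $1/2-\epsilon$. The proof is in Appendix D.

## 7. Conclusion

For one-hidden-layer ReLU networks with noisy labels, bounds with minimizability gaps become informative at the smallest possible worst-case norm, up to a constant in the exponent. In the Euclidean case that norm is $\exp(\Theta(\mu^{-2/3}))$.

We have not optimized the dependence on $\epsilon$ and $\beta$, and our upper bound lets the width grow. For $1<p<\infty$, we do not know whether the adversarial upper bound is tight at radii much larger than $\mu^{1-\theta}$.

## Appendix A. Related Work

**Consistency bounds.** Mao et al. (2024) showed that smooth surrogates share a square-root rate, and singled out the minimizability gap as the way to compare them. Frank (2025) proved adversarial bounds without gaps for the set of all measurable functions. Neither work determines the norm at which a restricted class admits a useful bound.

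**Failure of convex surrogates.** For linear predictors, this was studied by Long and Servedio (2010), Ben-David et al. (2012), Awasthi et al. (2015) and Diakonikolas et al. (2019).

The closest work to our lower bound is that of Daniely et al. (2014). They show that kernel methods need complexity $\exp(\mu^{-\Omega(1)})$ to achieve a constant approximation ratio for agnostic halfspaces with margin $\mu$. The corresponding upper bound of Shalev-Shwartz et al. (2011) is $\exp(\widetilde O(1/\mu))$. We borrow from Daniely et al. the use of two unbalanced heavy components and a light noisy component that forces slow variation. Halfspaces cannot give our lower bound, since a clipped linear function is a network with three units.

The idea of approximating symmetric averages of rank-one matrices by polynomials, used in Appendix C, is due to Razborov (2003).

**Depth separation.** Eldan and Shamir (2016), Daniely (2017) and Parkinson et al. (2024) proved width or norm lower bounds exponential in the dimension. Safran et al. (2019) studied the dependence on the accuracy for radial functions. For bounded-weight networks with two hidden layers, Lipschitz activations and first-layer width $n$, Venturi et al. (2022) obtained shallow approximations of size $\exp(O(\delta^{-3}\log(n/\delta)))$ by expanding polynomials of trigonometric sums. To our knowledge, the exponent $\theta$ is new, as is any dimension-free upper bound with exponent below one.

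Our partition of unity uses the random features of Rahimi and Recht (2007), in a binary form close to that of Raginsky and Lazebnik (2009). The balance between a coarse and a fine stage resembles variance reduction in quantum integration (Novak, 2001). The passage from cosines to ReLU units follows Klusowski and Barron (2018).

## Appendix B. Proof of Theorem 1

Let $\Omega=\{x:\|x\|_p\le2\}$ and $g=\sum_ju_j(w_j\cdot x+b_j)_+$. Constants $C$ depend only on $p$ and may change from line to line. Since $|g|\le3$ on $\Omega$, we may truncate $\varphi$ and assume $|\varphi|\le3$. We construct an approximation with error $12\delta$, which suffices after rescaling $\delta$.

### B.1 A small net

Define the seminorm $\|v\|_g=\sum_j|u_j|\,|w_j\cdot v|$. Then $|g(x)-g(z)|\le\|x-z\|_g$.

**Lemma 1.** *There is $S\subset\Omega$ with $\log|S|\le C\delta^{-\theta}$ such that every $x\in\Omega$ has some $z\in S$ with $\|x-z\|_g\le2\delta^{1-\theta}$.*

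*Proof.* If $s=\infty$, take $S=\{0\}$. Otherwise $1<q<\infty$. For vectors $w'_1,\dots,w'_k$ in the unit $\ell_q$-ball and independent Rademacher or standard Gaussian variables $\xi_i$, Khintchine's inequality in each coordinate gives

$$\mathbb E\Big\|\sum_i\xi_iw'_i\Big\|_q\le C\Big\|\Big(\sum_i(w_i')^2\Big)^{1/2}\Big\|_q\le Ck^{1/\min\{q,2\}}=Ck^{1-1/s}.\tag{5}$$

Draw the $w'_i$ independently, equal to $w_j$ with probability $|u_j|$ and to $0$ with the remaining probability. Symmetrization, the contraction inequality and (5) give

$$\mathbb E\sup_{\|v\|_p\le4}\Big(\|v\|_g-\frac1k\sum_i|w'_i\cdot v|\Big)\le\frac8k\,\mathbb E\Big\|\sum_i\xi_iw'_i\Big\|_q\le Ck^{-1/s}.$$

Fix a sample for which the supremum obeys this bound, and put $Tx=(w'_i\cdot x)_{i\le k}$.

Sudakov's inequality (see Ledoux and Talagrand, 1991) states that an $a$-separated subset of a set $V\subset\mathbb R^k$, in Euclidean distance, has log-cardinality at most $Ca^{-2}(\mathbb E\sup_{v\in V}\xi\cdot v)^2$, where $\xi$ is standard Gaussian. Apply it with $V=T\Omega$ and $a=k^{1/2-1/s}$. By (5), a maximal $a$-separated subset has at most $e^{Ck}$ points.

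Let $S$ contain one preimage of each of these points. Every $x\in\Omega$ then has some $z\in S$ with

$$\|x-z\|_g\le k^{-1/2}\|T(x-z)\|_2+Ck^{-1/s}\le Ck^{-1/s}.$$

Since $\theta/s=1-\theta$, it remains to take $k$ to be a large constant multiple of $\delta^{-\theta}$. ∎

### B.2 Encoding $g$ by characteristic functions

Let $\sigma$ be the continuous $2\pi$-periodic function that equals $t_+$ on $[-3,3]$ and is affine on $[3,2\pi-3]$. It is piecewise linear, so its Fourier coefficients satisfy

$$|\widehat\sigma_n|=O\big(1/(1+n^2)\big).\tag{6}$$

On $\Omega$, we may replace the ReLU in $g$ by $\sigma$. For $x,z\in\Omega$ and $v=x-z$, the Fourier expansion gives $g(x)-g(z)=U_z(v)+V_z(v)$, where

$$U_z(v)=\sum_{j}\sum_{n\ge1}A_{jn}\big(\cos(nw_j\cdot v)-1\big),\qquad V_z(v)=\sum_j\sum_{n\ge1}B_{jn}\sin(nw_j\cdot v).$$

The real coefficients are defined by $A_{jn}-iB_{jn}=2u_j\widehat\sigma_ne^{in(w_j\cdot z+b_j)}$. By (6), there is an absolute constant $C_0\ge2$ with

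$$|A_{jn}|+|B_{jn}|\le c_{jn}:=C_0|u_j|/n^2.$$

Put $\psi(v)=\sum_{j,n}c_{jn}(1-\cos(nw_j\cdot v))$. We use the identity

$$\sum_{n\ge1}\frac{1-\cos nt}{n^2}=\frac{\pi|t|}2-\frac{t^2}4\qquad(|t|\le2\pi).$$

For $v=x-z$ with $x,z\in\Omega$, we have $|w_j\cdot v|\le4$, and therefore

$$\|v\|_g\le\psi(v)\le2C_0\|v\|_g,\qquad|U_z(v)|\le\psi(v),\qquad|V_z(v)|\le2\psi(v).\tag{7}$$

The last inequality uses $V_z(v)=g(x)-g(z)-U_z(v)$.

Set $r=40C_0\delta^{1-\theta}$. By Lemma 1 and (7), every $x\in\Omega$ has some $z\in S$ with $\psi(x-z)\le r/10$.

The weight $\varpi(\omega)=(1+r^2\|\omega\|_q)^{1/2}$ satisfies $\varpi(\omega+\omega')\le\varpi(\omega)\varpi(\omega')$. Hence the countable sums $f(x)=\sum_\omega a_\omega e^{i\omega\cdot x}$ with

$$\|f\|_{\mathcal A}:=\sum_\omega|a_\omega|\varpi(\omega)<\infty$$

form a Banach algebra. Translation preserves the norm, taking real or imaginary parts does not increase it, and $\|e^f\|_{\mathcal A}\le e^{\|f\|_{\mathcal A}}$. Define

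$$K=e^{-\psi/r},\qquad Z_z=e^{(-\psi+U_z+iV_z)/r}.$$

**Lemma 2.** *Each of $K$ and $Z_z$ has non-negative coefficients summing to one, and $\mathcal A$-norm at most an absolute constant $C_1$.*

*Proof.* Both functions have the form

$$\exp\Big(\frac1r\sum_{j,n,\pm}\lambda^\pm_{jn}\big(e^{\pm inw_j\cdot v}-1\big)\Big).$$

For $K$ we have $\lambda^\pm_{jn}=c_{jn}/2$, and for $Z_z$ we have $\lambda^\pm_{jn}=(c_{jn}+A_{jn}\pm B_{jn})/2$. In both cases $\lambda^\pm_{jn}\ge0$ and $\lambda^+_{jn}+\lambda^-_{jn}\le2c_{jn}$.

Factor out the constant $\exp(-r^{-1}\sum\lambda^\pm_{jn})$ and expand the remaining exponential. All coefficients are non-negative, and evaluation at $v=0$ shows that they sum to one. Since $\varpi(nw_j)-1\le r\sqrt n$, the norm is at most

$$\exp\Big(\frac1r\sum_{j,n,\pm}\lambda^\pm_{jn}\big(\varpi(nw_j)-1\big)\Big)\le\exp\Big(2C_0\sum_{n\ge1}n^{-3/2}\Big)=:C_1.\qquad∎$$

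### B.3 A partition of unity

**Lemma 3.** *There are functions $P_z\ge0$, $z\in S$, such that $\sum_zP_z=1$, $\sum_z\|P_z\|_{\mathcal A}\le\exp(C\delta^{-\theta})$, and*

$$\sum_{z:\,K(x-z)<1/2}P_z(x)\le\delta\qquad\text{for all }x\in\Omega.$$

*Proof.* Draw $\omega$ from the probability distribution given by the coefficients of $K$. Let $f(x)$ be $\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$, each with probability $1/2$. Then

$$2\,\mathbb E[f(x)f(z)]=K(x-z),\qquad\mathbb E\|f\|_{\mathcal A}\le C_1.$$

Take $k=\lceil200\log(2|S|/\delta)\rceil\le C\delta^{-\theta}$ independent copies $f_1,\dots,f_k$. For $\xi\in\{\pm1\}^k$, let $\widehat z(f,\xi)$ maximize the score $\frac2k\sum_i\xi_if_i(z)$ over $S$, with ties broken in a fixed order. Define

$$P_z(x)=\mathbb E_f\sum_{\xi:\,\widehat z(f,\xi)=z}\ \prod_{i=1}^k\frac{1+\xi_if_i(x)}2.$$

This is the probability that $\widehat z=z$ when, given the features, the $\xi_i$ are independent with means $f_i(x)$. So the $P_z$ form a partition of unity. Submultiplicativity and independence give $\sum_z\|P_z\|_{\mathcal A}\le(1+C_1)^k$.

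For fixed $x$, the score of $z$ is an average of $k$ independent variables in $[-2,2]$ with mean $K(x-z)$. By Hoeffding's inequality, all scores are within $0.2$ of their means except with probability $2|S|e^{-k/200}\le\delta$. Some $z\in S$ has $K(x-z)\ge e^{-1/10}>0.9$. Outside the exceptional event, we therefore have $K(x-\widehat z)>1/2$. ∎

### B.4 Local approximation

**Lemma 4.** *For each $z\in S$, there is a real function $F_z$ with $|F_z|\le3$ and $\|F_z\|_{\mathcal A}\le\exp(C\delta^{-\theta})$ such that $|F_z(x)-\varphi(g(x))|\le\delta$ whenever $x\in\Omega$ and $K(x-z)\ge1/2$.*

*Proof.* Let $Y_z(x)=(K,\operatorname{Re}Z_z,\operatorname{Im}Z_z)(x-z)$. Suppose that $x\in\Omega$ and $K(x-z)\ge1/2$. By (7),

$$|U_z|/r\le\log2,\qquad|V_z|/r\le2\log2<\pi/2$$

at $x-z$. Thus $\operatorname{Re}Z_z\ge\frac14\cos(2\log2)>\frac1{25}$, and $Y_z(x)$ lies in the box $Q=[\frac12,1]\times[\frac1{25},1]\times[-1,1]$. Moreover,

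$$g(x)=g(z)+r\,G(Y_z(x)),\qquad G(y)=\log\frac{\sqrt{y_2^2+y_3^2}}{y_1}+\arctan\frac{y_3}{y_2}.$$

The function $G$ is Lipschitz on $Q$ with an absolute constant. Hence $y\mapsto\varphi(g(z)+rG(y))$ is $Cr$-Lipschitz on $Q$ and bounded by $3$. Extend it to $\mathbb R^3$ by composing each coordinate with a $2\pi$-periodic $1$-Lipschitz retraction onto the corresponding side of $Q$.

Convolve the extension with a product of three Jackson kernels of degree at most $D$. These are non-negative trigonometric polynomials with integral one and first absolute moment $O(1/D)$. The result is a trigonometric polynomial $T_z$, bounded by $3$, with uniform error at most $Cr/D$. This error is at most $\delta$ for some $D=O(r/\delta)=O(\delta^{-\theta})$.

Put $F_z=T_z\circ Y_z$. The polynomial $T_z$ has at most $(2D+1)^3$ coefficients, each of modulus at most $3$. Each coordinate of $Y_z$ has $\mathcal A$-norm at most $C_1$. Therefore

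$$\|F_z\|_{\mathcal A}\le3(2D+1)^3e^{3C_1D}.\qquad∎$$

By Lemmas 3 and 4, $F=\sum_zP_zF_z$ is within $7\delta$ of $\varphi\circ g$ on $\Omega$, and $\|F\|_{\mathcal A}\le A:=\exp(C\delta^{-\theta})$.

### B.5 Conversion to a network

Discard the terms of $F$ with $\varpi(\omega)>A/\delta$, which changes $F$ by at most $\delta$. Since $r\ge\delta$, the remaining frequencies satisfy $\|\omega\|_q\le R:=A^2/\delta^4$. Keep finitely many of them, at a further cost of $\delta$, and take real parts.

We obtain a combination, with total absolute coefficient at most $A$, of functions $f(w\cdot x)$ with $\|w\|_q\le1/2$ and $f(t)=\cos(2Rt+\phi)$. For $x\in\Omega$, we have $t=w\cdot x\in[-1,1]$, and

$$f(t)=f(-1)+f'(-1)(t+1)_++\int_{-1}^1f''(a)(t-a)_+\,da.$$

The total mass of this representation is at most $1+2R+8R^2\le11R^2$. Moving the mass of the integral to a fine grid gives, with additional error $\delta$, a network in $\mathcal H^+(\Lambda_1)$, where $\Lambda_1=11AR^2$.

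It remains to make all biases equal to $b_0=\delta/\Lambda_1$. Consider a unit with bias $b$.

- If $|b|<b_0$, replace $b$ by $b_0$. The total error from all such units is at most $2\delta$.
- If $b\ge b_0$, use $(w\cdot x+b)_+=\frac b{b_0}\big(\frac{b_0}bw\cdot x+b_0\big)_+$.
- If $b\le-b_0$, reduce to the previous case by the identity, valid on $\Omega$,
$$(w\cdot x+b)_+=(-w\cdot x-b)_++(w\cdot x+1)_++(b-1)(0\cdot x+1)_+.$$

The resulting network lies in $\mathcal H(4\Lambda_1/b_0)\subseteq\mathcal H(\exp(C\delta^{-\theta}))$ and has error at most $12\delta$. ∎

## Appendix C. Proof of Theorem 2

### C.1 The construction

We choose a map $J:\{\pm1\}^m\to\mathbb R^d$ and vectors $w_1,\dots,w_m$ satisfying

$$\|J(a)\|_p\le\tfrac12,\qquad\|w_i\|_q\le1,\qquad w_i\cdot J(a)=ra_i/2.$$

- For $p\ge2$, take $d=m$, $J(a)=ra/2$ and $w_i=e_i$.
- For $1<p<2$, take $d=2^m$ and index the coordinates by $z\in\{\pm1\}^m$. Put $J(a)_z=d^{-1/p}(a\cdot z)/(2\sqrt m)$ and $(w_i)_z=d^{-1/q}z_i$. The norm bound on $J$ follows from $(\mathbb E_z|a\cdot z|^p)^{1/p}\le\sqrt m$.
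- For $p=1$, use the same coordinates, with $J(a)=e_a/2$ and $(w_i)_z=z_i$.

Let $t_j=(2j-1)L$ for $1\le j\le N$, and let $\mathcal T=\{\pm1,\pm t_1,\dots,\pm t_N\}$. Every $t\in\mathcal T$ is odd and satisfies $|t|<2NL<m/2$.

Let $\nu_t$ be the law of $x=J(a)-J(a')$, where $(a,a')$ is a uniform pair at Hamming distance $m/2+t$. Put $\nu_\pm=\nu_{\pm1}$. The measure $\lambda$ will be a mixture of the $\nu_{\pm t_j}$.

### C.2 Proof of (a)

Let $b=r/3$ and $\tau(v)=(|v|-b)_+-(|v|-2b)_+-b/2$. Equivalently,

$$\tau(v)=(v+b)_++(-v+b)_+-2(v/2+b)_+-2(-v/2+b)_++\tfrac32(b)_+.$$

Thus $g(x)=\frac1{8m}\sum_i\tau(w_i\cdot x)$ belongs to $\mathcal H(1)$ and has width $4m+1$.

Suppose that $x=J(a)-J(a')$ and $\|x'-x\|_p\le b$. If $a_i=a_i'$, then $|w_i\cdot x'|\le b$ and $\tau(w_i\cdot x')=-b/2$. Otherwise, $|w_i\cdot x'|\ge2b$ and $\tau(w_i\cdot x')=b/2$. For $x$ in the support of $\nu_t$, this gives $g(x')=rt/(24m)$, proving (a).

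### C.3 Averages of a network are close to polynomials

Fix $h\in\mathcal H^+(\Lambda)$ and put $F(t)=\mathbb E_{\nu_t}h$. By (6), $h(J(a)-J(a'))$ is a combination of products $U(a)V(a')$ with $|U|=|V|=1$, whose coefficients have total modulus at most $C\Lambda$.

Let $K_l(k)=\mathbb E[z_1\cdots z_l]$, where $z$ is uniform among the sign vectors in $\{\pm1\}^m$ with $k$ negative entries. This is a normalized Krawtchouk polynomial. For a uniform pair at distance $k$, Fourier expansion on the cube gives

$$\mathbb E[U(a)V(a')]=\sum_{S\subseteq[m]}\widehat U(S)\widehat V(S)K_{|S|}(k).$$

By Parseval and Cauchy–Schwarz, $\sum_S|\widehat U(S)\widehat V(S)|\le1$. Hence

$$F(t)=\sum_{l=0}^mf_lK_l(m/2+t),\qquad\sum_l|f_l|\le C\Lambda.\tag{8}$$

We use three properties of $K_l$.

1. It is a polynomial of degree at most $l$ in $k$. To see this, expand $\prod_{i\le l}(1-2\cdot\mathbb 1_{z_i=-1})$ and take expectations.
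2. We have $K_{m-l}(k)=(-1)^kK_l(k)$, because $z_1\cdots z_m=(-1)^k$.
3. We have $2^{-m}\binom mkK_l(k)^2\le\binom ml^{-1}$. Indeed, for any $z$ with $k$ negative entries, $K_l(k)$ is the average of the $\binom ml$ characters of degree $l$ at $z$. By Parseval, that average has mean square $\binom ml^{-1}$ on the cube.

The parity of $m/2+t$ is constant on $\mathcal T$. By the first two properties, the terms of (8) with $l<2N$ or $l>m-2N$ therefore agree on $\mathcal T$ with a polynomial $P(t)$ of degree less than $2N$.

For the other terms and $t\in\mathcal T$, standard binomial estimates give

$$2^{-m}\binom m{m/2+t}\ge\frac{e^{-4t^2/m}}{m+1}\ge\frac{e^{-N}}{m+1},\qquad\binom ml\ge\Big(\frac m{2N}\Big)^{2N}\ge e^{3N}.$$

The third property now yields

$$\max_{t\in\mathcal T}|F(t)-P(t)|\le C\Lambda\sqrt{m+1}\,e^{-N}.\tag{9}$$

### C.4 Proof of (b)

The function $(P(t)-P(-t))/t$ is a polynomial of degree less than $N$ in $t^2$. Lagrange interpolation at $t_1^2,\dots,t_N^2$ gives

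$$P(1)-P(-1)=\sum_{j=1}^N\alpha_j\big(P(t_j)-P(-t_j)\big),\qquad\alpha_j=\frac1{t_j}\prod_{i\le N,\,i\ne j}\frac{t_i^2-1}{t_i^2-t_j^2}.\tag{10}$$

Differentiating the product formula $\cos(\pi z/2)=\prod_{i\ge1}\big(1-z^2/(2i-1)^2\big)$ at $z=2j-1$ shows that

$$\prod_{i\ge1,\,i\ne j}\Big|1-\frac{(2j-1)^2}{(2i-1)^2}\Big|=\frac{\pi(2j-1)}4.$$

The factors with $i>N$ are less than one, so omitting them increases the product. Consequently,

$$|\alpha_j|\le\frac4{\pi L(2j-1)^2},\qquad\sum_j|\alpha_j|\le\frac\pi{2L}\le\frac2L.$$

Define

$$\lambda=\frac{\sum_j|\alpha_j|(\nu_{t_j}+\nu_{-t_j})}{2\sum_j|\alpha_j|}.$$

Then $\sum_j|\alpha_j|\big(|F(t_j)|+|F(-t_j)|\big)\le\frac4L\mathbb E_\lambda|h|$. Combining this with (9) and (10) proves (3). ∎

## Appendix D. Proof of Theorems 3, 4, 5(a) and 6

We work with a general $\gamma$, so that Theorem 6 is proved at the same time.

### D.1 Lower bounds

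**Choice of constants.** Let $\eta_0=1/2+\epsilon\beta$ and $t_0=\min I_{\eta_0}\in(0,t_\beta]$. By optimality of $t_0$, there are subgradients $\zeta_y$ of $t\mapsto\Phi(yt)$ at $t_0$ such that

$$\eta_0\zeta_{+1}+(1-\eta_0)\zeta_{-1}=0.\tag{11}$$

The functions $B_y(t)=\Phi(yt)-\Phi(yt_0)-\zeta_y(t-t_0)$ are convex, non-negative and zero at $t_0>0$. Hence $B_y(t)\ge B_y(0)$ for $t\le0$.

If $B_y(0)=0$, then $0$ minimizes $B_y$, which forces $\zeta_y=y\Phi'(0)$. By (11), this cannot happen for both labels. Therefore

$$\Delta:=(\tfrac12-\beta)\big(B_{+1}(0)+B_{-1}(0)\big)>0.$$

Put $A=\max_y|\zeta_y|$ and $c_1=(\frac12-\beta)|\Phi'(0)|$. Choose $\kappa>0$, and then an odd $L\ge3$, such that

$$\kappa+\frac{\kappa(2+\Phi(-t_0))}\Delta\le\frac\epsilon2,\qquad\frac{4A}L\le\kappa c_1.\tag{12}$$

None of these choices depends on $\mu$ or $\gamma$.

**The distribution.** Apply Theorem 2 with the largest $N$ such that $m=16L^2N\le(24\mu)^{-\theta}$. For small $\mu$, we have $N=\Theta(\mu^{-\theta})$, $r/(24m)\ge\mu$ and $r\ge\mu^{1-\theta}$.

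Let $\mathcal D$ have marginal

$$(1-\kappa)\Big(\frac{1+\epsilon}2\nu_++\frac{1-\epsilon}2\nu_-\Big)+\kappa\lambda,$$

and let $y=\operatorname{sign}g(x)$ with conditional probability $1/2+\beta$. By Theorem 2(a), $\mathcal D\in\mathcal P_{\rm unif}(\mu,\gamma)$ for all $\gamma\le\mu^{1-\theta}/3$.

**Comparison with a constant.** Write $\mathbb P_0$ and $\mathbb E_0$ for the normalized component of mass $1-\kappa$. Then $\mathbb P_0(y=1)=\eta_0$, so $\mathbb E_0\zeta_y=0$ by (11).

Within each of $\nu_+$ and $\nu_-$, the label is independent of $x$. Hence $\mathbb E_0[\zeta_y(h(x)-t_0)]$ equals $\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h$ times a coefficient of modulus at most $A$. Each label has conditional probability at least $1/2-\beta$, so

$$\mathbb E_0\Phi(yh(x))-\mathbb E_0\Phi(yt_0)\ge\Delta\,\mathbb P_0(h\le0)-A\,|\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h|.$$

On the component $\lambda$, the risk of $h$ is at least $c_1\mathbb E_\lambda|h|$ by (1), and the risk of $t_0$ is at most $\Phi(-t_0)$.

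Add the two components and apply (3). By (12), the total coefficient of $\mathbb E_\lambda|h|$ is non-negative. For $h\in\mathcal H^+(\Lambda)$, we obtain

$$\mathcal R_\Phi(h)-\mathcal R_\Phi(t_0)\ge(1-\kappa)\Delta\,\mathbb P_0(h\le0)-\kappa\Phi(-t_0)-CA\Lambda\sqrt m\,e^{-N}.\tag{13}$$

For $\Lambda\le e^{N/2}$ and small $\mu$, we have $CA\Lambda\sqrt m\,e^{-N}\le\kappa$.

Suppose now that $\mathcal E_{\widetilde\Phi,\mathcal H}(h)\le\kappa$. The constant $t_0$ belongs to $\mathcal H$ and is unaffected by perturbations, so

$$\mathcal R_\Phi(h)\le\mathcal R_{\widetilde\Phi}(h)\le\mathcal R_\Phi(t_0)+\kappa.$$

By (13), $(1-\kappa)\mathbb P_0(h\le0)\le\kappa(2+\Phi(-t_0))/\Delta$. Using (12) and $\eta_0\le(1+\epsilon)/2$, we conclude that

$$\mathcal R_{\ell_{0-1}}(h)\ge(1-\kappa)\big(1-\eta_0-\mathbb P_0(h\le0)\big)\ge\tfrac12-\epsilon.$$

This proves Theorem 3 and its adversarial version.

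For the lower bound in (4), apply this result with $(\beta-\epsilon)/2$ in place of $\epsilon$. Since $\ell_\gamma\ge\ell_{0-1}$ and the optimal target risk is $1/2-\beta$, we get

$$\operatorname{Res}(\Lambda,\mathcal D)\ge(\beta+\epsilon)/2>\epsilon\qquad\text{for }t_\beta\le\Lambda\le\exp(c\mu^{-\theta}).$$

The bound also holds for $\mathcal P_{\rm Mas}$, which contains $\mathcal P_{\rm unif}$.

### D.2 Upper bounds

Let $\gamma\in[0,1)$. Under uniform noise, put $t^\circ=t_\beta$. Under Massart noise with a hinge-type loss, let $t^\circ$ be a common point of the intervals $I_\eta$. By continuity in $\eta$, it is then also a minimizer for $\eta=1$. In both cases, at almost every $x$, no hypothesis has smaller conditional $\widetilde\Phi$-risk than the constant $y^*(x)t^\circ$.

Let $g$ be as in Definition 1, let $\varphi$ clip to $[-\mu,\mu]$, and fix $\xi\in(0,1)$. Apply Theorem 1 with $\delta=\xi\mu$, and multiply the resulting network by $t^\circ/\mu$. This gives a network $h$ of norm at most

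$$\Lambda_0=(t^\circ/\mu)\exp\big(C(\xi\mu)^{-\theta}\big).$$

Perturbed inputs have norm at most $2$. Hence $|h(x')-y^*(x)t^\circ|\le\xi t^\circ$ for almost every $x$ and all $\|x'-x\|_p\le\gamma$.

If $L_\Phi$ is the Lipschitz constant of $\Phi$ on $[-2t^\circ,2t^\circ]$, it follows that

$$\mathcal M_{\widetilde\Phi,\mathcal H(\Lambda)}\le L_\Phi\xi t^\circ\qquad\text{for all }\Lambda\ge\Lambda_0.$$

Choosing $\xi$ so that $L_\Phi\xi t^\circ\le c_\beta\epsilon$ proves the upper bound in (4). The middle inequality follows from (2). ∎

## Appendix E. Proof of Theorem 5(b)

Pairwise intersecting compact intervals have a common point. Since $\Phi$ is not hinge-type, there are therefore $\eta_1<\eta_2$ in $[1/2+\beta,1)$ with

$$a_1:=\max I_{\eta_1}<a_2:=\min I_{\eta_2}.$$

Put $a_3=\max I_{\eta_2}$, $D=a_2-a_1$, $R=10a_3/D$ and $\tau=3D/(2\Lambda)$. For large $\Lambda$, the four points

$$x_1=-\tfrac12-R\tau,\qquad x_2=-\tfrac12,\qquad x_3=-\tfrac12+\tau,\qquad x_4=-\tfrac12+(R+1)\tau$$

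lie in $[-1,1]$. Give them conditional probabilities $\eta_2,\eta_2,\eta_1,\eta_1$. Give $x_4$ mass $\kappa\le1/2$ and each other point mass $(1-\kappa)/3$. Taking $g\equiv1$ shows that this distribution $\mathcal D$ lies in $\mathcal P_{\rm Mas}(\mu,0)$ for every $\mu\le1$.

For $\Lambda\ge6a_2$, the network

$$h_0(x)=2a_2\,(0\cdot x+\tfrac12)_+-\tfrac{2\Lambda}3\,(x+\tfrac12)_+$$

belongs to $\mathcal H(\Lambda)$. Its values at the four points are $a_2$, $a_2$, $a_1$ and $a_2-(R+1)D$. It is conditionally optimal at the first three points. Its risk thus exceeds the pointwise optimum by $O(\kappa)$, uniformly in $\Lambda$.

The same is then true of every $h\in\mathcal H(\Lambda)$ with $\mathcal E_{\Phi,\mathcal H(\Lambda)}(h)\le\kappa$. By continuity and (1), we can fix $\kappa>0$, independently of $\Lambda$, so that every such $h$ has $h(x_i)$ within $D/20$ of $I_{\eta(x_i)}$ for $i=1,2,3$.

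Suppose that such an $h$ has $h(x_4)\ge0$. Let $v_i$ be its secant slope on $[x_i,x_{i+1}]$. Then

$$\tau v_2\le-0.9D,\qquad\tau v_1\ge-a_3/R=-0.1D,\qquad\tau v_3\ge-a_3/R=-0.1D.$$

It follows that

$$|v_1-v_2|+|v_3-v_2|\ge1.6D/\tau>\Lambda.$$

However, the secant slopes of a single unit are non-decreasing and lie in an interval of length at most one. The left side is therefore at most $\|u\|_1\le\Lambda$, a contradiction.

So $h(x_4)<0$, and $\operatorname{Res}(\Lambda,\mathcal D)\ge2\beta\kappa$. This holds for every sufficiently large $\Lambda$, which proves the claim with $\epsilon_0=2\beta\kappa$. ∎
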